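# Uniform tensor products of Besov and Lizorkin-Triebel spaces: the exact range of parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $d\ge2$ and $0<p,q\le\infty$, with $p<\infty$ for Lizorkin-Triebel spaces. If $p$ or $q$ is infinite, replace each space by the closure of the test functions. We prove that the Besov space of dominating mixed smoothness $S^{\bar r}_{p,q}B(\mathbb R^d)$ is the tensor product of its univariate counterparts, with respect to some uniform tensor quasi-norm, if and only if $p=q$ or $p=2$. For $S^{\bar r}_{p,q}F(\mathbb R^d)$ the condition is $q=p$ or $q=2$. One explicit family of quasi-norms serves in all these cases. For the remaining parameters and $d=2$ we find the exact order of growth of tensor product operators on truncated wavelet expansions.

*Key words:* Tensor products, uniform tensor norms, dominating mixed smoothness, local Hardy spaces, Marcinkiewicz-Zygmund inequalities, wavelet bases.

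*MSC:* 46E35, 46M05, 46B28, 42C40.

## 1 Introduction

We determine which Besov and Lizorkin-Triebel spaces of dominating mixed smoothness are uniform tensor products of the corresponding spaces on $\mathbb R$. For all $\bar r=(r_1,\dots,r_d)\in\mathbb R^d$ we prove

$$B^{r_1}_{2,q}(\mathbb R)\otimes_{\sigma_q}\dots\otimes_{\sigma_q}B^{r_d}_{2,q}(\mathbb R)=S^{\bar r}_{2,q}B(\mathbb R^d),\qquad 0<q<\infty,$$

and

$$F^{r_1}_{p,2}(\mathbb R)\otimes_{\sigma_p}\dots\otimes_{\sigma_p}F^{r_d}_{p,2}(\mathbb R)=S^{\bar r}_{p,2}F(\mathbb R^d),\qquad 0<p<\infty,$$

with equivalent quasi-norms. Here $\sigma_t$ is an explicit uniform tensor quasi-norm. The first formula extends to $q=\infty$ for the closures of the test functions. We also prove that these cases, together with $p=q$, form a complete list: for all other parameters no uniform tensor quasi-norm gives such an identity.

Our starting point is the work of Sickel and Ullrich [14]. They obtained tensor product representations for $S^{\bar r}_{p,p}B$ and for the Sobolev spaces $S^{\bar r}_pH=S^{\bar r}_{p,2}F$, $1<p<\infty$. Versions on the cube may be found in [15] and [10, Thm. 5.5]. Tensor products of quasi-Banach spaces have been studied by Nitsche [11] and Hansen [5]. To our knowledge, the question has not been decided for any other pair $(p,q)$.

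For all $p$ and $q$ the mixed quasi-norms are known to be multiplicative on elementary tensors, see e.g. [10,16]. What matters is uniformity, that is, the possibility of tensorizing arbitrary bounded operators. This is the property by which [14] transfers univariate results to several variables. We relate it to vector-valued inequalities of the kind introduced by Marcinkiewicz and Zygmund [9]. The function spaces are defined in Appendix A, and our conventions on tensor products are fixed in Appendix B.

### Notation

Throughout, $A\in\{B,F\}$ and $0<p,q\le\infty$, with $p<\infty$ if $A=F$. The *outer exponent* $t$ and the *inner exponent* $u$ are given by

$$(t,u):=(q,p)\quad\text{if }A=B,\qquad (t,u):=(p,q)\quad\text{if }A=F.$$

We put $s:=\min(1,p,q)$ and $a_+:=\max(a,0)$. For $a\ge1$ the conjugate exponent is $a'$. A ring above a space indicates the closure of $C_0^\infty$ in it, and may be dropped if $\max(p,q)<\infty$. All spaces are complex, and $\delta_m$ denotes the $m$-th unit sequence. Constants in $\lesssim$ and $\asymp$ may depend on the parameters of the spaces and on the chosen wavelets, but never on $n$.

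## 2 Main results

We first state the classification. Afterwards we compare with the classical tensor norms, measure the failure in the negative cases, and turn to bases.

### 2.1 Tensor products of Besov and Lizorkin-Triebel spaces

**Definition 2.1** Let $0<t\le\infty$, and let $X,Y$ be quasi-Banach spaces whose duals separate points. For $h=\sum_i f_i\otimes g_i\in X\otimes Y$ we put

$$\sigma_t(h,X,Y):=\sup\Big\|\sum_i (Uf_i)(\omega)\otimes(Vg_i)(\omega')\Big\|_{L_t(M\times M';\,\ell_2(\mathbb N^2))}.$$

The supremum is taken over all $\sigma$-finite measure spaces $M,M'$ and all operators $U:X\to L_t(M;\ell_2)$ and $V:Y\to L_t(M';\ell_2)$ with $\|U\|,\|V\|\le1$.

This is a uniform tensor quasi-norm, and a norm if $t\ge1$, see Appendix B.

**Theorem 2.2 (Classification)** *Let $d_1,d_2\in\mathbb N$, $\bar r_1\in\mathbb R^{d_1}$ and $\bar r_2\in\mathbb R^{d_2}$. Put*

$$Y_i:=\mathring S^{\bar r_i}_{p,q}A(\mathbb R^{d_i}),\quad i=1,2,\qquad Y:=\mathring S^{(\bar r_1,\bar r_2)}_{p,q}A(\mathbb R^{d_1+d_2}).$$

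*The following assertions are equivalent.*

(i) *$Y_1\otimes_{\sigma_t}Y_2=Y$, with equivalent quasi-norms.*

(ii) *$Y_1\otimes_\alpha Y_2=Y$, with equivalent quasi-norms, for some uniform tensor quasi-norm $\alpha$.*

(iii) *For every compact $T\in\mathcal L(Y_1)$ the operator $T\otimes I$ is bounded on $Y_1\otimes Y_2$ with respect to the quasi-norm of $Y$.*

(iv) *$u\in\{2,t\}$. That is, $p=q$, or $A=B$ and $p=2$, or $A=F$ and $q=2$.*

**Remark** (a) Under (iv), iteration of (i) gives

$$\mathring A^{r_1}_{p,q}(\mathbb R)\otimes_{\sigma_t}\dots\otimes_{\sigma_t}\mathring A^{r_d}_{p,q}(\mathbb R)=\mathring S^{\bar r}_{p,q}A(\mathbb R^d)$$

for every placement of brackets. If (iv) fails and $d\ge2$, the proof produces a compact $T$ for which $T\otimes I\otimes\dots\otimes I$ is unbounded. Hence no uniform construction with $d$ factors, iterated or not, yields the mixed space.

(b) Theorems 2.1 and 2.2 of [14] cover the case $A=F$, $q=2$, $1<p<\infty$, and the case $p=q$. The new positive cases are $S^{\bar r}_{2,q}B$ with $q\ne2$, including the Nikol'skij space $\mathring S^{\bar r}_{2,\infty}B$, and $S^{\bar r}_{p,2}F$ with $0<p\le1$. For $\bar r=0$ the factors of the latter space are local Hardy spaces.

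### 2.2 Comparison with the classical tensor norms

For the outer exponent $t$, the identities in [14] use the projective $t$-norm $\gamma_t$ if $t\le1$, the $t$-nuclear norm $\alpha_t$ if $1<t<\infty$, and the injective norm $\lambda$ if $t=\infty$. Only the second choice carries over to the new cases.

**Theorem 2.3 (Classical tensor norms)** *Let $u=2$, and let $Y_1,Y_2,Y$ be as in Theorem 2.2.*

(i) *If $1<t<\infty$, then $Y_1\otimes_{\alpha_t}Y_2=Y$ with equivalent norms.*

(ii) *If $0<t\le1$, then $\gamma_t$ is not equivalent on $Y_1\otimes Y_2$ to the quasi-norm of $Y$. If $t=\infty$, the same is true of $\lambda$.*

**Remark** For $A=F$, part (i) is the Sobolev case of [14].

### 2.3 The exact order of the failure

Let $(\psi_{j,k})_{j\in\mathbb N_0,k\in\mathbb Z}$ be a sufficiently smooth Daubechies system, see Appendix A. We truncate the index which carries the inner exponent:

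$$\mathcal V_n:=\begin{cases}\operatorname{span}\{\psi_{j,k}:\ j\in\mathbb N_0,\ 0\le k<n\}&\text{if }A=B,\\ \operatorname{span}\{\psi_{j,k}:\ 0\le j<n,\ k\in\mathbb Z\}&\text{if }A=F.\end{cases}$$

For $d_1=d_2=1$ we put

$$\kappa_n:=\sup\big\{\|(T\otimes I)h\|_Y:\ \|T\|_{\mathcal L(Y_1)}\le1,\ h\in Y_1\otimes\mathcal V_n,\ \|h\|_Y\le1\big\}.$$

**Theorem 2.4 (Growth of tensor product operators)** *Let $d_1=d_2=1$. For $n\ge2$ we have*

$$\kappa_n\asymp\begin{cases}(\log n)^{1/u}&\text{if }t<u<2,\\ (\log n)^{1-1/u}&\text{if }2<u<t,\\ n^{\min(|1/u-1/2|,\ |1/u-1/t|)}&\text{otherwise.}\end{cases}$$

**Remark** (a) The lower bounds are obtained with tensors of rank at most $n$. So if $\alpha$ is uniform and $a\|h\|_Y\le\alpha(h)\le b\|h\|_Y$ for all such tensors, then $b/a\gtrsim\kappa_n$.

(b) Vector-valued extensions of operators between two Lebesgue spaces, and the asymptotics of their norms, have been investigated by Gasch and Maligranda [4] and by Defant and Junge [2]. Stable random variables, which appear already in [9], and orthogonal matrices with unimodular entries are the classical tools there. We use them in Subsections 3.4 and 3.5 and claim no novelty for the finite-dimensional examples.

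### 2.4 Tensor products of bases

In [14, Cor. 2.6] univariate basis characterizations are tensorized without any further condition on the bases. We can give the exact range of this principle. Two bases of a space are called equivalent if an automorphism maps one onto the other, term by term.

**Corollary 2.5 (Bases)** *Let $d\ge2$ and $\bar r\in\mathbb R^d$.*

(i) *Let $u\in\{2,t\}$. For $i=1,\dots,d$ let $(\psi^i_{j,k})$ be a basis of $\mathring A^{r_i}_{p,q}(\mathbb R)$ equivalent to $(\psi_{j,k})$. Then the products $\psi^1_{j_1,k_1}\otimes\dots\otimes\psi^d_{j_d,k_d}$ form an unconditional basis of $\mathring S^{\bar r}_{p,q}A(\mathbb R^d)$, equivalent to the tensor product Daubechies basis.*

(ii) *Let $u\notin\{2,t\}$. Then there are bases $(\psi^i_{j,k})$ of $\mathring A^{r_i}_{p,q}(\mathbb R)$, equivalent to $(\psi_{j,k})$, whose products do not form an unconditional basis of $\mathring S^{\bar r}_{p,q}A(\mathbb R^d)$.*

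## 3 Proofs

### 3.1 Reduction to sequence spaces

The following notation allows us to treat both scales at once.

| | $A=B$ | $A=F$ |
|---|---|---|
| $\Omega$ | $\mathbb N_0$ with counting measure | $\mathbb R$ with Lebesgue measure |
| $\Gamma$ | $\mathbb Z$ | $\mathbb N_0$ |
| $\Omega_0$ | $\{0\}$ | $[0,1)$ |
| $e_{j,k}$ | $\mathbf 1_{\{j\}}\,\delta_k$ | $\mathbf 1_{[2^{-j}k,\,2^{-j}(k+1))}\,\delta_j$ |

The $e_{j,k}$, $j\in\mathbb N_0$, $k\in\mathbb Z$, are characteristic functions of disjoint subsets of $\Omega\times\Gamma$. Let

$$Z_d:=L_t(\Omega^d;\ell_u(\Gamma^d)),$$

and let $X_d$ be the closed span in $Z_d$ of the products $e_{\bar j,\bar k}=e_{j_1,k_1}\otimes\dots\otimes e_{j_d,k_d}$. The $s$-th power of the quasi-norm of $Z_d$ is subadditive. The $e_{\bar j,\bar k}$ form an unconditional basis of $X_d$, and all coordinate projections are contractions.

By (B.1), isomorphisms of the factors change a uniform tensor quasi-norm by constant factors only. In view of Lemma A.2 we may therefore replace $Y_1,Y_2,Y$ by $X_{d_1},X_{d_2},X_{d_1+d_2}$ in all proofs.

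We shall often use the functions

$$c_m:=\mathbf 1_{\Omega_0}\,\delta_m\in X_1,\qquad m\in\mathbb N_0.$$

Thus $c_m=e_{0,m}$ if $A=B$, and $c_m=\sum_{0\le k<2^m}e_{m,k}$ if $A=F$. In both cases $c_0=e_{0,0}$.

The map $x\mapsto x\otimes c_0\otimes\dots\otimes c_0$ identifies $X_1$ isometrically with the range of a coordinate projection in $X_d$. Under this identification a tensor $h\in X_1\otimes X_1$ has the same quasi-norm in $X_2$ as in $X_{d_1+d_2}$. Moreover, $\alpha(h,X_1,X_1)=\alpha(h,X_{d_1},X_{d_2})$ for uniform $\alpha$. An operator on $X_1$ extends to $X_{d_1}$ by composition with the projection. Hence it suffices to prove the negative assertions of Theorems 2.2 and 2.3 for $d_1=d_2=1$.

### 3.2 Tensor products of subspaces of $L_t(\ell_2)$

If $t<\infty$, we call every closed subspace of a space $L_t(M;\ell_2)$ *admissible*. If $t=\infty$, the admissible spaces are $c_0(M;\ell_2)$ and $c_0(M)$, where $M$ is countable and carries the counting measure. Scalar functions are regarded as $\ell_2$-valued functions with one nonzero component.

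The next lemma is a form of the Marcinkiewicz-Zygmund inequality [9].

**Lemma 3.1** *Let $X\subset L_t(M;\ell_2)$ be admissible and let $U\in\mathcal L(X,L_t(M';\ell_2))$. For every sequence $(x_m)$ in $X$,*

$$\Big\|\Big(\sum_m\|Ux_m(\cdot)\|_{\ell_2}^2\Big)^{1/2}\Big\|_{L_t(M')}\le C_t\,\|U\|\,\Big\|\Big(\sum_m\|x_m(\cdot)\|_{\ell_2}^2\Big)^{1/2}\Big\|_{L_t(M)},$$

*where $C_t$ depends only on $t$.*

**Proof.** By monotone convergence we may assume that the sequence is finite. Let $t<\infty$, and let $\varepsilon_m$ be independent random signs. The Khintchine-Kahane inequality in $\ell_2$, see [8, Chapt. 4], and Fubini's theorem give

$$\Big\|\Big(\sum_m\|x_m(\cdot)\|_{\ell_2}^2\Big)^{1/2}\Big\|_{L_t}^t\asymp\mathbb E\,\Big\|\sum_m\varepsilon_mx_m\Big\|^t_{L_t(\ell_2)},$$

with constants depending only on $t$. The same holds for the $Ux_m$, and the claim follows.

Let $t=\infty$. Then $X'$ is $\ell_1(M;\ell_2)$ or $\ell_1(M)$. The adjoint of $U$ restricts to an operator $U':L_1(M';\ell_2)\to X'$ of norm at most $\|U\|$. We apply the case $t=1$ to $U'$. For $g_m\in L_1(M';\ell_2)$ this yields

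$$\Big|\sum_m\langle Ux_m,g_m\rangle\Big|=\Big|\sum_m\langle x_m,U'g_m\rangle\Big|\le C_1\|U\|\,\Big\|\Big(\sum_m\|x_m(\cdot)\|_{\ell_2}^2\Big)^{1/2}\Big\|_{L_\infty}\Big\|\Big(\sum_m\|g_m(\cdot)\|_{\ell_2}^2\Big)^{1/2}\Big\|_{L_1}.$$

It remains to take the supremum over all $(g_m)$ for which the last factor is at most one. $\square$

**Proposition 3.2** *Let $X\subset L_t(M_1;\ell_2)$ and $\tilde X\subset L_t(M_2;\ell_2)$ be admissible spaces with separating duals. Let $\|h\|$ be the quasi-norm of $h\in X\otimes\tilde X$ in $L_t(M_1\times M_2;\ell_2(\mathbb N^2))$. Then*

$$\|h\|\le\sigma_t(h,X,\tilde X)\le C_t^2\,\|h\|.$$

**Proof.** For the first inequality, take the two inclusions as $U$ and $V$.

Now let $U,V$ be any operators as in Definition 2.1, and let $h=\sum_if_i\otimes g_i$. Fix $\omega'\in M_2$ and put $x_m:=\sum_i g_i(\omega')_m\,f_i\in X$, where $g_i(\omega')_m$ is the $m$-th component of $g_i(\omega')$. We apply Lemma 3.1 to $(x_m)$ and take the $L_t$-quasi-norm with respect to $\omega'$. Fubini's theorem gives $\|(U\otimes I)h\|\le C_t\|h\|$.

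This argument used only that the $g_i$ belong to some space $L_t(\ell_2)$. Hence we may repeat it, with the variables interchanged, for $V$ and the tensor $\sum_iUf_i\otimes g_i$. We obtain $\|(U\otimes V)h\|\le C_t^2\|h\|$. $\square$

**Proof of Theorem 2.2, (iv) ⇒ (i) ⇒ (ii) ⇒ (iii).** If $u=2$, then $X_d$ is an admissible subspace of $L_t(\Omega^d;\ell_2(\Gamma^d))$. For $t=\infty$ observe that $A=B$ and $X_d=c_0(\mathbb N_0^d;\ell_2(\mathbb Z^d))$. If $u=t$, then $X_d$ is an admissible subspace of the scalar space $L_t(\Omega^d\times\Gamma^d)$.

In both cases the quasi-norm $\|h\|$ of Proposition 3.2 is that of $X_{d_1+d_2}$. Since $X_{d_1}\otimes X_{d_2}$ contains all $e_{\bar j,\bar k}$, it is dense in $X_{d_1+d_2}$. This proves (i). The implication (i) ⇒ (ii) is trivial, and (ii) ⇒ (iii) follows from (B.1). $\square$

**Proof of Theorem 2.3.** *Step 1.* Let $1<t<\infty$. Then $X_d$ is isomorphic to a complemented subspace of a scalar space $L_t(M)$. If $A=F$, this holds because $X_d\cong S^{\bar r}_pH(\mathbb R^d)\cong L_p(\mathbb R^d)$. If $A=B$, then $X_d=\ell_t(\ell_2)$, and the Rademacher functions span a complemented copy of $\ell_2$ in $L_t(0,1)$.

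Choose bounded operators $R_i:X_{d_i}\to L_t(M_i)$ with bounded left inverses. By (B.1),

$$\alpha(h)\asymp\alpha((R_1\otimes R_2)h)\qquad\text{for }\alpha\in\{\alpha_t,\sigma_t\}.$$

On $L_t(M_1)\otimes L_t(M_2)$ the two norms are equivalent, by (B.2) and Proposition 3.2. So they are equivalent on $X_{d_1}\otimes X_{d_2}$. Part (i) now follows from the identity for $\sigma_t$.

*Step 2.* Put $h:=\sum_{m<n}c_m\otimes c_m$. Since $u=2$, we have $\|h\|_{X_2}=n^{1/2}$. The $c_m$ are isometrically equivalent to an orthonormal system, whence $\lambda(h)\le1$.

Let $t\le1$, and let $h=\sum_if_i\otimes g_i$ be any representation. For almost all $(\omega,\omega')\in\Omega_0^2$, the Cauchy-Schwarz inequality gives

$$n=\sum_i\sum_{m=0}^{n-1}f_i(\omega,m)\,g_i(\omega',m)\le\sum_i\|f_i(\omega)\|_{\ell_2}\|g_i(\omega')\|_{\ell_2}.$$

We raise this to the power $t$ and integrate over $\Omega_0^2$. This yields $n^t\le\sum_i\|f_i\|^t\|g_i\|^t$. Hence $\gamma_t(h)\ge n$, and (ii) is proved. $\square$

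### 3.3 Tensor product operators and vector-valued inequalities

Let $\mathbf x=(x_0,\dots,x_{n-1})$ be a tuple of functions in $Z_1$, or of vectors in a finite-dimensional space $\ell_t^D$ or $\ell_u^D$. We write

$$[\mathbf x]:=\Big\|\Big(\sum_{m=0}^{n-1}|x_m|^u\Big)^{1/u}\Big\|,$$

where the operations are pointwise and the quasi-norm is that of the ambient space. For $u=\infty$ we use the maximum. If $T$ acts between subspaces of such spaces, $\rho_n(T)$ denotes the least constant in

$$[T\mathbf x]\le\rho_n(T)\,[\mathbf x],\qquad T\mathbf x:=(Tx_m)_m.$$

Operators with $\sup_n\rho_n(T)<\infty$ are known as $(u,u)$-regular, see [12].

Let $W_n$ be the span of those $e_{j,k}$ which are supported in $\Omega\times\{0,\dots,n-1\}$. It is the image of $\mathcal V_n$ under the wavelet isomorphism, and it contains $c_0,\dots,c_{n-1}$.

**Lemma 3.3** *For $T\in\mathcal L(X_1)$, the operator quasi-norm of $T\otimes I$ on the subspace $X_1\otimes W_n$ of $X_2$ equals $\rho_n(T)$.*

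**Proof.** For $h=\sum_if_i\otimes g_i\in X_1\otimes W_n$ and $\omega'\in\Omega$, let $\mathbf x(\omega')$ be the tuple with entries $\sum_ig_i(\omega',m)f_i$, $0\le m<n$. By Fubini's theorem,

$$\|h\|_{X_2}=\big\|\,[\mathbf x(\cdot)]\,\big\|_{L_t(\Omega)},\qquad\|(T\otimes I)h\|_{X_2}=\big\|\,[T\mathbf x(\cdot)]\,\big\|_{L_t(\Omega)}.$$

This gives the upper bound. For $h=\sum_{m<n}x_m\otimes c_m$ the two quantities equal $[\mathbf x]$ and $[T\mathbf x]$, which gives the lower bound. $\square$

Consequently,

$$\kappa_n\asymp\sup\{\rho_n(T):\ \|T\|_{\mathcal L(X_1)}\le1\}.\tag{3.1}$$

For $0<t<u<2$ let $\theta_0,\theta_1,\dots$ be independent symmetric $u$-stable random variables with characteristic function $e^{-|\tau|^u}$. We need two standard facts, see [8, Chapt. 5]. First, $\mathbb P(|\theta_0|^u>\tau)\asymp1/\tau$ for $\tau\ge1$. Second, for real $z$ the sum $\sum_mz_m\theta_m$ is distributed as $\|z\|_{\ell_u}\theta_0$. Separating real and imaginary parts, we obtain

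$$\Big(\mathbb E\,\Big|\sum_mz_m\theta_m\Big|^t\Big)^{1/t}\asymp\|z\|_{\ell_u},\qquad z\in\mathbb C^n.\tag{3.2}$$

The following estimate is also classical. We include its short proof.

**Lemma 3.4** *Let $0<t<u<2$ and $n\ge2$. For $b\in[0,\infty)^n$,*

$$\Big(\mathbb E\,\Big(\sum_{m<n}b_m^u|\theta_m|^u\Big)^{t/u}\Big)^{1/t}\lesssim(\log n)^{1/u}\,\|b\|_{\ell_u}.$$

*For $b=(1,\dots,1)$ the reverse inequality holds as well.*

**Proof.** Put $\xi_m:=|\theta_m|^u$, $\beta:=t/u<1$ and $L:=n^{1/(1-\beta)}$. The tail estimate gives

$$\mathbb E(\xi_m\mathbf 1_{\xi_m\le L})\lesssim\log n,\qquad\mathbb E(\xi_m^\beta\mathbf 1_{\xi_m>L})\lesssim L^{\beta-1}=1/n.$$

Let $\|b\|_{\ell_u}=1$. Subadditivity and concavity of $\tau\mapsto\tau^\beta$ imply

$$\mathbb E\Big(\sum_mb_m^u\xi_m\Big)^\beta\le\Big(\sum_mb_m^u\,\mathbb E(\xi_m\mathbf 1_{\xi_m\le L})\Big)^\beta+\sum_m\mathbb E(\xi_m^\beta\mathbf 1_{\xi_m>L})\lesssim(\log n)^\beta.$$

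For the reverse inequality let $\zeta:=n^{-1}\sum_{m<n}\min(\xi_m,n)$. Then $\mathbb E\zeta\asymp\log n$ and $\operatorname{Var}\zeta\le n^{-1}\mathbb E\min(\xi_0,n)^2\lesssim1$. By the Paley-Zygmund inequality, $\mathbb P(\zeta\ge\mathbb E\zeta/2)\gtrsim1$. Hence $\mathbb E(\sum_m\xi_m)^\beta\gtrsim(n\log n)^\beta$. $\square$

### 3.4 Estimates from above

**Proof of Theorem 2.4, upper bounds.** We use (3.1). Let $\|T\|_{\mathcal L(X_1)}\le1$.

*Step 1.* The number $[\mathbf x]$ is the quasi-norm of $(\|x_m(\cdot)\|_{\ell_u})_m$ in $L_t(\Omega;\ell_u^n)$. The quasi-norm of the same function in $L_t(\Omega;\ell_t^n)$ equals $(\sum_m\|x_m\|^t)^{1/t}$, and this is not increased by $T$. Passing from $\ell_u^n$ to $\ell_t^n$ and back, we find

$$\rho_n(T)\le n^{|1/u-1/t|}.$$

*Step 2.* We apply Kalton's extension [6, Thms. 2.2, 3.3] of Krivine's form [7] of Grothendieck's inequality. It reads as follows. Let $Z$ be a quasi-Banach lattice which is $s$-convex for some $s>0$, that is,

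$$\Big\|\Big(\sum_m|z_m|^s\Big)^{1/s}\Big\|\lesssim\Big(\sum_m\|z_m\|^s\Big)^{1/s}.$$

Then every bounded operator $T$ from a quasi-Banach lattice into $Z$ satisfies

$$\Big\|\Big(\sum_m|Tx_m|^2\Big)^{1/2}\Big\|\le C_Z\,\|T\|\,\Big\|\Big(\sum_m|x_m|^2\Big)^{1/2}\Big\|.$$

The complex case follows from the real one by taking real and imaginary parts.

The lattice $Z_1$ is $s$-convex, and $X_1$ is a closed sublattice. Passing pointwise from $\ell_u^n$ to $\ell_2^n$ and back gives

$$\rho_n(T)\lesssim n^{|1/u-1/2|}.$$

Together with Step 1 this proves the upper bound in the third line of the theorem.

*Step 3.* Let $t<u<2$. We claim that all $y_0,\dots,y_{n-1}\in\ell_u$ satisfy

$$\Big(\sum_m\|y_m\|_{\ell_u}^u\Big)^{1/u}\lesssim\Big(\mathbb E\,\Big\|\sum_m\theta_my_m\Big\|_{\ell_u}^t\Big)^{1/t}\lesssim(\log n)^{1/u}\Big(\sum_m\|y_m\|_{\ell_u}^u\Big)^{1/u}.\tag{3.3}$$

Since $t<u$, Minkowski's inequality gives $\|\cdot\|_{\ell_u(L_t(\mathbb P))}\le\|\cdot\|_{L_t(\mathbb P;\ell_u)}$. The left inequality therefore follows from (3.2), applied in each coordinate.

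By symmetry we may replace $\theta_m$ by $\varepsilon_m\theta_m$, with random signs independent of the $\theta_m$. Since $u<2$, scalars $z_m$ satisfy

$$\mathbb E_\varepsilon\Big|\sum_m\varepsilon_mz_m\Big|^u\le\Big(\sum_m|z_m|^2\Big)^{u/2}\le\sum_m|z_m|^u.$$

Together with Jensen's inequality this shows

$$\mathbb E_\varepsilon\Big\|\sum_m\varepsilon_m\theta_my_m\Big\|_{\ell_u}^t\le\Big(\sum_m|\theta_m|^u\|y_m\|_{\ell_u}^u\Big)^{t/u}.$$

Now Lemma 3.4 yields the right inequality in (3.3).

We apply (3.3) at each $\omega\in\Omega$ and integrate the $t$-th powers. It follows that

$$[T\mathbf x]\lesssim\Big(\mathbb E\,\Big\|T\sum_m\theta_mx_m\Big\|^t\Big)^{1/t}\le\Big(\mathbb E\,\Big\|\sum_m\theta_mx_m\Big\|^t\Big)^{1/t}\lesssim(\log n)^{1/u}\,[\mathbf x].$$

The argument applies equally to operators on the whole space $L_t(\Omega;\ell_u)$.

*Step 4.* Let $2<u<t\le\infty$. If $A=B$, then $X_1$ is $\ell_t(\ell_u)$ or $c_0(\ell_u)$, and we put $\tilde T:=T$.

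If $A=F$, let $P$ average the $j$-th component of a function in $Z_1$ over the dyadic intervals of length $2^{-j}$. The Hardy-Littlewood maximal operator, acting componentwise, is bounded on $L_t(\mathbb R;\ell_u)$ for $1<t,u<\infty$, see [3]. Hence $P$ is a bounded projection of $Z_1$ onto $X_1$, and we put $\tilde T:=TP$.

In both cases the adjoint $\tilde T'$ acts on $L_{t'}(\Omega;\ell_{u'})$ with norm $\lesssim1$, and $1\le t'<u'<2$. Write $[\,\cdot\,]'$ for the bracket formed in that space with the exponent $u'$. Hölder's inequality and Step 3 give

$$\Big|\sum_m\langle Tx_m,g_m\rangle\Big|\le[\mathbf x]\,[\tilde T'\mathbf g]'\lesssim(\log n)^{1/u'}\,[\mathbf x]\,[\mathbf g]'.$$

The supremum of the left-hand side over $[\mathbf g]'\le1$ is $[T\mathbf x]$. Thus $\rho_n(T)\lesssim(\log n)^{1-1/u}$. $\square$

### 3.5 Estimates from below

We have to transplant matrices into $\mathcal L(X_1)$. For $A=F$ and $p<1$ one cannot rely on an averaging projection onto the span of the $c_m$. We avoid such a projection by applying the matrix separately on each small interval.

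Let $Q_+$ and $Q_-$ be the coordinate projections of $X_1$ which retain the $e_{j,k}$ with $k\ge0$ and $k<0$, respectively.

**Lemma 3.5** *Let $D,n\in\mathbb N$, and let $G$ be a linear map $\ell_t^D\to\ell_u^n$ or $\ell_u^n\to\ell_t^D$. Then there is a finite rank operator $T\in\mathcal L(X_1)$ such that*

$$T=Q_-TQ_+,\qquad\|T\|\le\|G\|,\qquad\rho_n(T)\ge\rho_n(G).$$

**Proof.** For $l\in\mathbb N_0$ put $v_l:=e_{l,0}$ if $A=B$, and $v_l:=e_{0,l}$ if $A=F$. The maps

$$\iota_ty:=\sum_ly_lv_l,\qquad\iota_uz:=\sum_mz_mc_m$$

embed finite-dimensional spaces $\ell_t$ and $\ell_u$ isometrically into $X_1$. Each is built from disjointly supported functions, so both preserve the bracket $[\,\cdot\,]$. We first construct an operator $T_0=Q_+T_0Q_+$ satisfying the two inequalities.

*Step 1.* Let $G:\ell_t^D\to\ell_u^n$. Let $\pi_t:X_1\to\ell_t^D$ be the contraction which reads off the coefficients of $v_0,\dots,v_{D-1}$. Put $T_0:=\iota_uG\pi_t$. Then $\|T_0\|\le\|G\|$ and $T_0\iota_t=\iota_uG$, whence $\rho_n(T_0)\ge\rho_n(G)$.

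*Step 2.* Let $G:\ell_u^n\to\ell_t^D$. If $A=B$, the $c_m$ are basis vectors, and we proceed as in Step 1 with $\iota_t$ and $\iota_u$ interchanged.

Let $A=F$, so that $t<\infty$. For $x\in X_1$ and $0\le l<2^n$, the vector $(x(\omega,m))_{m<n}$ is constant for $\omega\in[2^{-n}l,2^{-n}(l+1))$. Denote its value by $z^{l}\in\ell_u^n$. Then $2^{-n}\sum_l\|z^l\|_{\ell_u}^t\le\|x\|^t$. Concatenating $2^n$ vectors of length $D$, we define

$$T_0x:=2^{-n/t}\,\iota_t\big(Gz^0,\dots,Gz^{2^n-1}\big).$$

It follows that $\|T_0\|\le\|G\|$. If $x=\iota_uz$, then $z^l=z$ for every $l$. Hence $[T_0\iota_u\mathbf z]=[G\mathbf z]$ for all tuples $\mathbf z$, and $\rho_n(T_0)\ge\rho_n(G)$.

*Step 3.* The reflection $e_{j,k}\mapsto e_{j,-1-k}$ is an isometry of $X_1$. It preserves the bracket and interchanges the ranges of $Q_+$ and $Q_-$. Applying it after $T_0$ gives $T$. $\square$

**Proof of Theorem 2.4, lower bounds.** If $u\in\{2,t\}$, take $T=I$. In the other cases, by (3.1) and Lemma 3.5, it suffices to find $G$ for which $\rho_n(G)/\|G\|$ has at least the asserted order. We write $\boldsymbol\delta:=(\delta_0,\dots,\delta_{n-1})$.

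In Steps 1 and 2 we take $G:=(e^{2\pi ikm/n})_{0\le k,m<n}$. Since $n^{-1/2}G$ is unitary,

$$\|G:\ell_a^n\to\ell_b^n\|\le n^{1/2+(1/2-1/a)_++(1/b-1/2)_+},\qquad0<a,b\le\infty.\tag{3.4}$$

*Step 1.* Let $u<\min(t,2)$, and consider $G:\ell_t^n\to\ell_u^n$. Then $[\boldsymbol\delta]=n^{1/t}$ and $[G\boldsymbol\delta]=n^{2/u}$. By (3.4), $\|G\|\le n^{1/u+(1/2-1/t)_+}$. Therefore

$$\rho_n(G)/\|G\|\ge n^{1/u-\max(1/t,1/2)}.$$

*Step 2.* Let $u>\max(t,2)$, and consider $G:\ell_u^n\to\ell_t^n$. For $z_m:=(e^{-2\pi ikm/n})_k$ we have $Gz_m=n\delta_m$. Thus $[\mathbf z]=n^{2/u}$ and $[G\mathbf z]=n^{1+1/t}$. By (3.4), $\|G\|\le n^{1-1/u+(1/t-1/2)_+}$. Therefore

$$\rho_n(G)/\|G\|\ge n^{\min(1/t,1/2)-1/u}.$$

*Step 3.* Let $t<u<2$. Define $G:\ell_u^n\to L_t(\mathbb P)$ by $G\delta_m:=\theta_m$. From (3.2) and Lemma 3.4 we obtain

$$\|G\|\lesssim1,\qquad\Big\|\Big(\sum_m|G\delta_m|^u\Big)^{1/u}\Big\|_{L_t}\gtrsim(n\log n)^{1/u}.$$

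For fixed $n$ both quantities depend continuously on $\theta_0,\dots,\theta_{n-1}\in L_t$. Losing at most a factor two in each, we may replace the $\theta_m$ by simple functions on a common partition into $D$ sets of positive measure. After rescaling the coordinates, $G$ maps into $\ell_t^D$. Since $[\boldsymbol\delta]=n^{1/u}$, we get $\rho_n(G)/\|G\|\gtrsim(\log n)^{1/u}$.

*Step 4.* Let $2<u<t$. Step 3, applied to $(t',u')$, provides a matrix $\ell_{u'}^n\to\ell_{t'}^D$. Its transpose $G:\ell_t^D\to\ell_u^n$ has the same norm. The brackets formed with $u$ and $u'$ are dual norms on tuples, so the two values of $\rho_n$ agree as well. Hence $\rho_n(G)/\|G\|\gtrsim(\log n)^{1/u'}$. $\square$

### 3.6 Necessity and tensor products of bases

**Proof of Theorem 2.2, (iii) ⇒ (iv).** Let $u\notin\{2,t\}$ and $W:=\bigcup_nW_n$. Let $\mathcal K$ be the closure in $\mathcal L(X_1)$ of the finite rank operators with $T=Q_-TQ_+$. It is a quasi-Banach space of compact operators. Consider the continuous linear maps

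$$\mathcal K\ni T\mapsto(T\otimes I)h\in X_2,\qquad h\in X_1\otimes W,\quad\|h\|_{X_2}\le1.$$

By Lemma 3.3 and Subsection 3.5, they are not uniformly bounded. The Banach-Steinhaus theorem, which is valid for quasi-Banach spaces, provides one operator $T\in\mathcal K$ with

$$\sup\{\|(T\otimes I)h\|_{X_2}:\ h\in X_1\otimes W,\ \|h\|_{X_2}\le1\}=\infty.\tag{3.5}$$

By Subsection 3.1, assertion (iii) fails for all $d_1,d_2$. Testing with $h\otimes c_0\otimes\dots\otimes c_0$ shows that $T\otimes I\otimes\dots\otimes I$ is unbounded with respect to the quasi-norm of $X_d$ for every $d\ge2$. $\square$

**Proof of Corollary 2.5.** *Step 1.* Let $u\in\{2,t\}$, and let $T_i$ be the automorphism with $T_i\psi_{j,k}=\psi^i_{j,k}$. By Theorem 2.2 and (B.1), both $T_1\otimes\dots\otimes T_d$ and $T_1^{-1}\otimes\dots\otimes T_d^{-1}$ extend to bounded operators on $\mathring S^{\bar r}_{p,q}A(\mathbb R^d)$. They are inverse to each other on a dense subspace, hence everywhere. The first maps the unconditional basis $(\psi_{\bar j,\bar k})$ onto the product system. This proves (i).

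*Step 2.* Let $u\notin\{2,t\}$, and take $T\in\mathcal K$ as in (3.5). From $T=Q_-TQ_+$ we get $T^2=0$, so $I+T$ is an automorphism of $X_1$. We use the basis $\tilde e_{j,k}:=(I+T)e_{j,k}$ in the first variable and the basis $(e_{j,k})$ in all others. Since $Q_+T=TQ_-=0$,

$$(Q_++T)\,\tilde e_{j,k}=\begin{cases}\tilde e_{j,k}&\text{if }k\ge0,\\0&\text{if }k<0.\end{cases}$$

Suppose that the product system is an unconditional basis of $X_d$. Then its coordinate projection onto the indices with $k_1\ge0$ is bounded. Fixing the factor $c_0$ in the variables $3,\dots,d$, we see that $(Q_++T)\otimes I$ is bounded on $\operatorname{span}\{\tilde e_{j,k}\}\otimes W\subset X_2$. By density in the first factor it is bounded on $X_1\otimes W$. Since $Q_+\otimes I$ is a contraction, this contradicts (3.5). Lemma A.2 transfers the example to the function spaces. $\square$

## A Appendix - Distribution spaces

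### A.1 Spaces of dominating mixed smoothness

Let $\varphi_0\in C_0^\infty(\mathbb R)$ be equal to one near the origin, and let $\varphi_j:=\varphi_0(2^{-j}\cdot)-\varphi_0(2^{-j+1}\cdot)$ for $j\ge1$. For $\bar r\in\mathbb R^d$ and $f\in\mathcal S'(\mathbb R^d)$ put

$$f_{\bar j}:=2^{\bar j\cdot\bar r}\,\mathcal F^{-1}\big[(\varphi_{j_1}\otimes\dots\otimes\varphi_{j_d})\,\mathcal Ff\big],\qquad\bar j\in\mathbb N_0^d.$$

The spaces $S^{\bar r}_{p,q}B(\mathbb R^d)$ and $S^{\bar r}_{p,q}F(\mathbb R^d)$ are defined by the quasi-norms $\|(f_{\bar j})\|_{\ell_q(L_p)}$ and $\|(f_{\bar j})\|_{L_p(\ell_q)}$, respectively. For $d=1$ they are denoted by $A^r_{p,q}(\mathbb R)$.

The definition gives $\|f\otimes g\|=\|f\|\,\|g\|$. For $1<p<\infty$ one has $S^{\bar r}_{p,2}F(\mathbb R^d)=S^{\bar r}_pH(\mathbb R^d)$, and this space is isomorphic to $L_p(\mathbb R^d)$ by lifting. We refer to [13,16,17].

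### A.2 Discretization

Let $\phi,\psi\in C^N(\mathbb R)$ be a compactly supported orthonormal scaling function and an associated Daubechies wavelet. Put $\psi_{0,k}:=\phi(\cdot-k)$ and $\psi_{j+1,k}:=2^{j/2}\psi(2^j\cdot-k)$, and let $\psi_{\bar j,\bar k}$ be the tensor products of these functions. With the notation of Subsection 3.1 we define

$$J_df:=\sum_{\bar j,\bar k}2^{\bar j\cdot\bar r+\eta(j_1+\dots+j_d)}\,\langle f,\psi_{\bar j,\bar k}\rangle\,e_{\bar j,\bar k},$$

where $\eta:=1/2-1/p$ if $A=B$, and $\eta:=1/2$ if $A=F$. The sum is understood pointwise. The following is due to Vybíral [17, Thm. 2.12]; see also [16, Thm. 1.12] and [10, Lem. 5.3].

**Proposition A.1** *If $N=N(\bar r,p,q)$ is sufficiently large, then $J_d$ is an isomorphism of $S^{\bar r}_{p,q}A(\mathbb R^d)$ onto the space of all pointwise sums $\sum a_{\bar j,\bar k}e_{\bar j,\bar k}$ which belong to $Z_d$.*

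**Lemma A.2** *For sufficiently large $N$, the map $J_d$ is an isomorphism of $\mathring S^{\bar r}_{p,q}A(\mathbb R^d)$ onto $X_d$. In the situation of Theorem 2.2 we have $Y_1\otimes Y_2\subset Y$, and $J_{d_1+d_2}=J_{d_1}\otimes J_{d_2}$ on $Y_1\otimes Y_2$.*

**Proof.** The mollifications of $\psi_{j,k}$ converge in $C^N$ and have supports in a fixed compact set. Hence they converge in $A^{r_i}_{p,q}(\mathbb R)$ if $N>r_i$. Taking products, we see that every $\psi_{\bar j,\bar k}$ belongs to $\mathring S^{\bar r}_{p,q}A(\mathbb R^d)$. So the image of this space contains $X_d$.

Conversely, every $f\in C_0^\infty(\mathbb R^d)$ belongs to $S^{\bar\varrho}_{s,s}B(\mathbb R^d)$, where $\varrho_i:=r_i+1/s-1/p$. We take $N$ so large that Proposition A.1 applies to this space too. It then says that the quasi-norms of the terms of $J_df$ are $s$-summable. Thus the series converges in $Z_d$, and $J_df\in X_d$.

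The last two assertions hold for products of wavelets. They extend by bilinearity and by the continuity of $(f,g)\mapsto f\otimes g$. $\square$

## B Appendix - Tensor products

As in Hansen [5], we work with quasi-Banach spaces whose duals separate points. All spaces continuously embedded in $\mathcal S'$ have this property. The symbol $X\otimes Y$ denotes the algebraic tensor product.

A *uniform tensor quasi-norm* $\alpha$ assigns to each pair $X,Y$ a quasi-norm on $X\otimes Y$, such that $\alpha(1\otimes1,\mathbb C,\mathbb C)=1$ and

$$\alpha((T_1\otimes T_2)h,\tilde X,\tilde Y)\le\|T_1\|\,\|T_2\|\,\alpha(h,X,Y)\tag{B.1}$$

for all $T_1\in\mathcal L(X,\tilde X)$ and $T_2\in\mathcal L(Y,\tilde Y)$. When the factors are Banach spaces, $\alpha$ need only be defined for Banach spaces. In fact, the implication (ii) ⇒ (iii) of Theorem 2.2 uses (B.1) only for operators on the given pair.

The completion with respect to $\alpha$ is denoted by $X\otimes_\alpha Y$. The formula $Y_1\otimes_\alpha Y_2=Y$ means that the natural inclusion $Y_1\otimes Y_2\subset Y$ extends to an isomorphism of the completion onto $Y$.

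The expression $\sigma_t$ is obtained by the familiar device of taking a supremum over operators into model spaces, cf. [1]. The normalization and (B.1) are immediate. The power $\sigma_t^{\min(1,t)}$ is subadditive and $\sigma_t(f\otimes g)\le\|f\|\,\|g\|$, so $\sigma_t$ is finite. One-point measure spaces show that $\sigma_t(h)\ge|(x'\otimes y')(h)|$ for all functionals $x',y'$ of norm at most one. Since the duals separate points, $\sigma_t(h)>0$ for $h\ne0$.

The classical examples are

$$\lambda(h):=\sup_{\|x'\|,\|y'\|\le1}|(x'\otimes y')(h)|,\qquad\gamma_t(h):=\inf\Big(\sum_i\|f_i\|^t\|g_i\|^t\Big)^{1/t}\quad(0<t\le1),$$

and, for Banach spaces and $1<t<\infty$,

$$\alpha_t(h):=\inf\Big(\sum_i\|f_i\|^t\Big)^{1/t}\sup_{\|y'\|\le1}\Big(\sum_i|y'(g_i)|^{t'}\Big)^{1/t'}.$$

The infima run over all representations $h=\sum_if_i\otimes g_i$. For $1<t<\infty$ one has, with equal norms,

$$L_t(M_1)\otimes_{\alpha_t}L_t(M_2)=L_t(M_1\times M_2),\tag{B.2}$$

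see [1, pp. 79, 186].
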